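# Real-Time Vehicle Routing with Disruption on Symmetric Networks: An O(log log n)-Approximation and the Price of Guaranteed Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract:** In vehicle routing with disruption, a vehicle and its cargo can be lost on any road, so a fixed plan meets demand only in expectation. This paper treats the real-time problem, in which losses are observed and every demand must actually be delivered. We assume symmetric but otherwise arbitrary costs and disruption probabilities, independent traversals, split deliveries, and unlimited replacement vehicles. For $n$ customers, we give a randomized policy whose expected cost is $O(\log\log n)$ times that of the best adaptive policy. It runs in polynomial time with real arithmetic. The same bound holds against every fixed plan that meets demand in expectation and never brings a customer more than its demand on one trip. For this second comparison, the order $\log\log n$ is best possible. Keeping a fixed sequence of stops and replacing lost vehicles can cost a factor $\Omega(\log n)$ instead. Whether the adaptive optimum can be approximated within a constant remains open.

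## 1. Introduction

Relief supplies often travel on roads where a truck can be destroyed or stranded. Huang and Xu [1] modeled this situation as the multi-period vehicle routing problem with disruption (VRPMD). One routing plan is repeated in every period, and the expected delivery to each customer must cover its demand. Shortages in individual periods are accepted. For water or medicine, a correct average may not be enough, and the dispatcher must react to each loss until everyone has been supplied. Ref. [1] leaves this real-time problem for future research.

Two questions arise. Can a near-optimal real-time policy be computed, although the dispatcher has exponentially many states? And how much more does it cost to deliver with certainty than to deliver on average?

We address both questions for symmetric networks with independent disruptions and unlimited replacement vehicles. We construct a policy that is within $O(\log\log n)$ of every adaptive policy. It is also within this factor of every VRPMD plan that does not oversupply a customer on a single trip. We then show that the worst-case price of guaranteed delivery, relative to such plans, is exactly of order $\log\log n$.

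The main difficulty is the following. Customers can be sorted into $O(\log n)$ rings according to the expected cost of getting one vehicle to them. A good plan serves the expensive rings with the vehicles that survive the cheap ones, so treating the rings separately can lose a factor of $\log n$.

Our policy divides each ring into chains of customers and lets vehicles move at random according to a fractional plan. A vehicle that meets the start of an unfinished chain is diverted along it. These diversions disturb the supply of vehicles to later rings. We arrange that the disturbance has mean zero and that its variance decreases geometrically with the distance between rings. A surplus of vehicles that is logarithmic in the *number of rings* then suffices.

Section 2 discusses related work, and Section 3 states the models and theorems. Section 4 reduces the problem to a covering problem on an acyclic network. Section 5 gives the policy and its analysis, Section 6 gives the lower bounds, and Section 7 concludes.

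## 2. Literature Review

Real-time recovery from a vehicle breakdown was studied in [2,3], where routes are re-optimized heuristically after an incident. Ref. [1] proved that its static models are NP-hard and proposed heuristics. We know of no earlier approximation guarantee for the real-time cost minimization problem considered here.

A second stream plans routes for vehicles that may not survive. It includes the discounted-reward traveling salesman problem [4] and the team surviving orienteers problem [5]. Both maximize the expected reward of fixed routes and may leave customers unserved. General greedy methods for adaptive covering [6] do complete the task, but their guarantees are logarithmic in the amount to be covered.

A doubly logarithmic guarantee is known for scheduling on unreliable machines [7]. There, each attempt concerns one job, whereas one disruption affects all later stops of a route. In the Canadian traveller problem [8], a road stays blocked once it is found blocked. That is a different model from ours.

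Our proof uses several known tools:

- Property 5 adapts the witness construction of Friggstad and Swamy [9] for regret-bounded routing. That construction rests on a lemma of [4] and on constrained forests [10].
- Capacities are handled by tour partitioning [11] with a random initial load, as in [12].
- Lemma 1 is the multiplicative weights method [13] with an orienteering oracle [14].
- Lemma 2 is dependent rounding [15], with a concavity argument as in [16].

The new parts are the reduction of costs and risks to one regret metric, the diversion policy and its analysis, and the lower bounds.

## 3. Models

Let $G$ be a connected undirected graph with depot $0$. Each edge $\{i,j\}$ has a cost $c_{ij}>0$ and a survival probability $p_{ij}=1-q_{ij}\in(0,1]$, both the same in the two directions. We assume no triangle inequality and no relation between costs and probabilities. There are $n$ customers, which are the non-depot nodes with demand $d_i>0$. Vehicles have capacity $Q$, and deliveries may be split.

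An attempt to cross an edge costs $c_{ij}$ and succeeds with probability $p_{ij}$, independently of all other attempts. If it fails, the vehicle and its cargo are lost. One may read $c_{ij}$ as the mean cost of an attempt, including $q_{ij}$ times the price of a vehicle.

**Real-time delivery**

A *policy* observes every outcome. At each step it may dispatch a vehicle, move one vehicle along an edge, or make a delivery. Vehicles may wait, but they do not exchange cargo. A *trip* lasts from a departure until the vehicle is lost or is next at the depot. The number of trips is not limited.

A policy is *feasible* if, with probability one, it ends with all demands delivered and all surviving vehicles at the depot. Let OPT be the infimum of the expected cost over feasible policies.

**Delivery in expectation**

A *route* $r$ is a finite walk that leaves the depot and does not revisit it. Let $\phi_{ir}$ be the probability of reaching the first visit to $i$ on $r$, or $0$ if there is none. Let $\kappa_r$ be the expected cost incurred on $r$. We define

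$$
\text{(VRPMD–E)}\qquad Z=\inf\ \sum_r\kappa_r x_r
$$

$$
\text{s.t.}\qquad \sum_i y_{ir}\le Qx_r,\qquad y_{ir}\le d_ix_r,\qquad \sum_r\phi_{ir}y_{ir}\ge d_i,\qquad x,y\ge0. \tag{1}
$$

Solutions with countably many routes are allowed.

The cost model (VRPMD–1) of [1] selects closed routes integrally and charges their full costs. Call one of its plans *without oversupply* if $y_{ir}\le d_i$ for all $i$ and $r$. Cutting the routes of such a plan at the depot gives a solution of (1), so the plan costs at least $Z$.

Some restriction on oversupply is necessary. Take one customer with unit demand, one edge with survival probability $p$, and $Q=1/p$. A single full vehicle meets the demand in expectation, while actual delivery needs $1/p$ trips on average.

**Main results**

Running times refer to real arithmetic, including logarithms, exponentials and sampling. A policy is *efficient* if its preprocessing and each of its decisions take polynomial time. We write $\log$ for the logarithm to base $2$.

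**Theorem 1.** *In the model above, $Z\le\mathrm{OPT}$, and the following hold.*

*(a) There is an efficient randomized feasible policy with expected cost $O(\log\log 4n)\cdot Z$.*

*(b) Suppose we are given a finite solution of (1) with cost $z$, in which each route is completed with probability at least $\phi$. Then there is an efficient randomized feasible policy with expected cost $O(\log\log(4/\phi))\cdot z$.*

*Both policies have at most one vehicle on the road at a time.*

**Theorem 2.** *For infinitely many $n$, there is an instance with unit demands and a (VRPMD–1) plan without oversupply such that OPT is $\Omega(\log\log n)$ times the cost of the plan.*

A *fixed-sequence policy* lists its delivery stops in advance and serves them in that order, with one vehicle on the road at a time. It may travel between stops in any way. This class includes running fixed routes one after another and sending a replacement after each loss.

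**Theorem 3.** *For infinitely many $n$, there is an instance on which every feasible fixed-sequence policy costs $\Omega(\log n)$ times a (VRPMD–1) plan without oversupply, and hence $\Omega(\log n/\log\log n)\cdot\mathrm{OPT}$.*

## 4. Analytical Properties

We begin by showing that the static relaxation bounds every real-time policy.

**Property 1.** $Z\le\mathrm{OPT}$.

**Proof.** We may assume that the policy never gives a customer more than its demand. Number the trips in order of departure. Give each trip its own sequence of independent uniform variables, which decide its successive attempts.

Fix all randomness except the sequence of trip $k$, and run the policy as if every attempt of trip $k$ succeeded. This defines an intended walk for the trip, with intended deliveries. These deliveries total at most $Q$, and at most $d_i$ goes to customer $i$. The true run agrees with this run until trip $k$ first fails.

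Truncate the intended walk after its last first visit to a customer, and move each delivery to the first visit of its customer. Discard the trip if it visits no customer. We obtain a route $r$ for which $\kappa_r$ is at most the conditional expected cost of the trip. Its conditional expected deliveries are at least those of the trip.

Let $x_r$ be the expected number of trips that yield $r$, and let $y_{ir}$ be their expected total intended delivery to $i$. Then (1) holds, and the objective value is at most the expected cost of the policy. □

**Definition 1.** The *replacement cost* $\pi_v$ is the minimum, over routes ending at $v$, of the expected cost of the route divided by its probability of completion. We set $\pi_0=0$.

For $v\ne0$, these values satisfy

$$
\pi_v=\min_u\ (\pi_u+c_{uv})/p_{uv}, \tag{2}
$$

and Dijkstra's algorithm computes them. To *summon* a vehicle to $v$ means to dispatch vehicles along the minimizing route until one arrives. The expected cost is $\pi_v$.

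A *visiting policy* for a set of customers must bring a vehicle to each of them, using one vehicle at a time. It ignores loads and may *retire* a vehicle anywhere at no cost.

**Property 2.** *Let $z$ be the cost of a solution of (1). A visiting policy for all customers with expected cost $W$ yields a feasible policy with expected cost at most $2(W+z)$.*

**Proof.** Give each vehicle of the visiting policy an independent load, uniform on $[0,Q)$. When a customer $v$ is first reached, deliver its whole demand. If the load is insufficient, empty and retire the vehicle, and summon full vehicles one at a time. The last of them takes over the role of the original vehicle.

Condition on the run of the visiting policy. The load $U$ on arrival at $v$ is the initial load minus earlier demands, modulo $Q$, so it is uniform. The number of summons at $v$ is $\lceil(d_v-U)/Q\rceil$, which has mean $d_v/Q$. Since $\phi_{vr}\pi_v\le\kappa_r$, the expected added cost is

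$$
\frac1Q\sum_v\pi_vd_v\le\frac1Q\sum_r\sum_v\pi_v\phi_{vr}y_{vr}\le\sum_r\kappa_rx_r=z .
$$

Finally, let each retired vehicle retrace its walk to the depot. This at most doubles the cost. □

Next, we combine cost and risk into one metric. For non-depot nodes and the edges between them, put

$$
D_v=\ln\pi_v,\qquad h_{uv}=-\ln p_{uv},\qquad \gamma_{uv}=c_{uv}/\min(\pi_u,\pi_v).
$$

Equation (2) gives

$$
D_v-D_u\le h_{uv}+\gamma_{uv}. \tag{3}
$$

Give the edge the length $h_{uv}+2\gamma_{uv}$, and let $\ell$ be the resulting shortest-path distance in $G-0$. The *regret* of a walk from $u$ to $v$ is its length plus $D_u-D_v$. By (3), the regret of a walk is at least the sum of $\gamma$ over its edges. Let

$$
\rho(u,v)=\ell(u,v)+D_u-D_v .
$$

This function satisfies the triangle inequality. Since $|D_u-D_v|\le\ell(u,v)$, we also have

$$
\rho(u,v)\ge\max\{0,\ 2(D_u-D_v)\}. \tag{4}
$$

**Property 3.** *Suppose a vehicle is at $u$. The following operations are available to a visiting policy.*

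*(i) A* transfer *to $v$ ends with a vehicle at $v$. Its expected cost is at most $\max(\pi_u,\pi_v)\,\ell(u,v)$.*

*(ii) If $\pi_u\le\pi_v$, a* move *to $v$ ends with a vehicle at $v$ with probability exactly $\pi_u/\pi_v$, and with no vehicle otherwise. Its expected cost is at most $4\pi_u\rho(u,v)$.*

**Proof.** Take an $\ell$-shortest path, and let $h$ and $\Gamma$ be the sums of $h_{ij}$ and $\gamma_{ij}$ on it. By (3), each node $i$ of the path is reached with probability at most $e^{\Gamma}\pi_u/\pi_i$. Since $c_{ij}\le\pi_i\gamma_{ij}$, attempting the path costs at most $\pi_u\Gamma e^\Gamma$ in expectation.

(i) If $\ell(u,v)>1$, retire the vehicle and summon one to $v$. Otherwise, attempt the path and summon a vehicle to $v$ after a loss. As $\Gamma\le1/2$, the expected cost is at most $2\Gamma\pi_u+h\pi_v$.

(ii) Write $\rho=\rho(u,v)$. If $\rho>1$, retire the vehicle and summon one to $v$ with probability $\pi_u/\pi_v$. Otherwise, attempt the path, at expected cost at most $e\pi_u\rho$. It is completed with probability $e^{-h}\ge e^{-\rho}\pi_u/\pi_v$.

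If $e^{-h}$ exceeds $\pi_u/\pi_v$, correct the probability by retiring an arriving vehicle at random. If it is smaller, correct it by summoning a vehicle at random after a loss. The correction costs at most $\pi_u(1-e^{-\rho})\le\pi_u\rho$. □

**Definition 2.** A sequence of distinct customers is an *admissible path* if the sum of $\rho$ over its consecutive pairs is at most $1$. A *cover* of a customer set $S$ assigns weights $\xi_P\ge0$ to admissible paths so that $\sum_{P\ni v}\xi_P\ge\pi_v$ for all $v\in S$. Its total weight is denoted by $|\xi|$.

Deleting nodes from an admissible path leaves it admissible.

**Property 4.** *A solution of (1) with cost $z$ yields a cover of all customers with weight at most $30z$. If each route is completed with probability at least $\phi$, then the replacement costs on each path of this cover differ by a factor of at most $e/\phi$.*

**Proof.** Consider a route $0=u_0,u_1,\dots,u_k$ with expected cost $\kappa$. Let $\phi_i$ be the probability of reaching position $i$. Put $\omega_i=\phi_i\pi_{u_i}$, and let $e_i=\phi_ic_{u_iu_{i+1}}$ be the expected cost of step $i$. By (2), $\omega_{i+1}\le\omega_i+e_i$. Since $\omega_0=0$, every $\omega_i$ is at most $\kappa$, and the decreases of $\omega$ total at most $\kappa$.

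For $i\ge1$, write $\gamma_i=\gamma_{u_iu_{i+1}}$. Step $i$ has regret $2\gamma_i+\ln(\omega_i/\omega_{i+1})$, and $e_i\ge\gamma_i\min(\omega_i,\omega_{i+1})$.

Cut $u_1,\dots,u_k$ greedily into maximal pieces of regret at most $1$. On a piece that starts at position $s$, the $\gamma_i$ sum to at most $1$, so (3) gives $\omega_i\le e\,\omega_s$. If another piece starts next at position $t$, the regret from $s$ to $t$ exceeds $1$. There are two cases.

*Case 1:* $\omega_i\le e^{-1/2}\omega_s$ for some $s<i\le t$. Then the decreases of $\omega$ between $s$ and $t$ total at least $\omega_s/3$.

*Case 2:* there is no such $i$. Then $\ln(\omega_s/\omega_t)<1/2$, so $\sum_{s\le i<t}\gamma_i>1/4$. Hence $\sum_{s\le i<t}e_i\ge\omega_s/7$.

Including the last piece, the values $\omega_s$ therefore sum to at most $3\kappa+7\kappa+\kappa$.

For each piece of route $r$, list its customers in order of first appearance, and add weight $e\,\omega_sx_r$ to this admissible path. The total weight is at most $11ez\le30z$. Customer $v$ receives at least $\pi_v\sum_r\phi_{vr}x_r$, which is at least $\pi_v$ by (1).

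Finally, if $u$ precedes $v$ in a piece, then (3) and (4) give $-1/2\le D_v-D_u\le\ln(1/\phi)+1$. □

*Ring* $j$ consists of the customers with $2^{j-1}<\pi_v\le2^j$, and we write $\sigma_v=2^j$ for them. Let $\prec$ order the customers by nondecreasing $\pi_v$, with ties broken in a fixed way. The next property, adapted from [9], makes all paths increasing.

**Property 5.** *Let $\xi$ be a cover of a set $S$ whose ring indices all have the same parity. In polynomial time, we can partition $S$ into trees, each inside one ring, and choose one* anchor *in each tree, so that the following hold.*

*(i) If $T_w$ is the tree with anchor $w$, then $\sum_w\sigma_w\,\ell(T_w)\le12|\xi|$.*

*(ii) There are weighted, $\prec$-increasing admissible paths on the anchors, with total weight $X\le4|\xi|$ and with weight exactly $\sigma_w$ through each anchor $w$.*

**Proof.** Delete the customers outside $S$ from all paths. A descent to a lower ring would reduce $D$ by more than $\ln2$, which (4) forbids. Thus each path meets its rings in increasing order.

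Call an edge of a path $P$ *blue* if every node before it is $\prec$ every node after it, and *red* otherwise. Deleting the blue edges splits $P$ into *blocks*, each inside one ring.

We first show that the red edges of $P$ have total length at most $3/2$. By (4), the descents of $D$ along $P$ total at most $1/2$, and every descending edge is red. If $(u,v)$ is an ascending red edge, there are nodes $u'$ at or before $u$ and $v'$ at or after $v$ with $D_{v'}\le D_{u'}$. Almost every level in $(D_u,D_v)$ is therefore crossed downward, either between $u'$ and $u$ or between $v$ and $v'$. At any level, the upward crossings exceed the downward ones by at most one. Integrating over the levels that are crossed downward gives $\sum_{\text{red}}(D_v-D_u)\le1/2$. Adding the regret of the red edges proves the claim.

Now fix a ring, and let $\sigma$ be its value of $\sigma_v$. Call a subset $U$ *anchored at* $w\in U$ if the paths whose block at $w$ lies in $U$ have weight at least $\sigma/4$. Supersets of anchored sets are anchored. Every customer has weight more than $\sigma/2$. Hence, if a nonempty $U$ is not anchored, then paths of weight at least $\sigma/4$ have a red edge with exactly one end in $U$.

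Start from singletons, and scan the pairs at finite distance in nondecreasing order of $\ell$. Add a pair if it joins two components of which at least one is not anchored. Let $\nu(t)$ be the number of unanchored components after all lengths up to $t$ have been scanned. Each later addition reduces this number, so the forest has length at most $\int_0^\infty\nu(t)\,dt$.

A pair that leaves an unanchored component at time $t$ is longer than $t$, since it would otherwise have been added. Therefore

$$
\nu(t)\,\sigma/4\le2\sum_P\xi_P\cdot\#\{\text{red edges of }P\text{ in this ring that are longer than }t\}.
$$

In particular, all final components are anchored. Integrating and summing over the rings gives (i).

Choose an anchor for each component. In each path, keep only those anchors whose block lies in their own tree. At most one node of each block remains, so the path is increasing. Multiply all weights by $4$. Then remove each anchor from any surplus weight, splitting at most one path per anchor. This gives (ii). □

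## 5. Algorithm Design

**Computing a cover**

We use the following result [14]. Given a symmetric metric, nonnegative node prizes, two endpoints and a length budget, one can find in polynomial time a path within the budget that collects at least one third of the optimal prize. The factor in [14] is $2+\epsilon$, and general prizes are handled by scaling, as described in [9].

Let $\pi_{\max}$ be the largest replacement cost of a customer, and let $S_0$ contain the customers with $\pi_v\ge\pi_{\max}/n$.

**Lemma 1.** *A cover of $S_0$ with at most $11$ times the minimum weight $L$ can be found in polynomial time.*

**Proof.** A path from $u$ to $v$ is admissible exactly when its length is at most $1+D_v-D_u$. Trying all endpoints therefore finds an admissible path with at least one third of the largest prize.

Put $\delta=\min_{v\in S_0}\pi_v$ and $R=1+\ln n$. Begin with zero weights, and let $\eta_v$ be the current weight through $v$ divided by $\pi_v$. Call $v\in S_0$ active while $\eta_v<R$, and let $\Phi=\sum_{v\text{ active}}e^{-\eta_v}$. Give each active customer the prize $e^{-\eta_v}/\pi_v$, and all others the prize $0$.

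Averaging over an optimal cover shows that some admissible path has prize at least $\Phi/L$. Find one with prize at least $\Phi/(3L)$, and add $\delta$ to its weight. Since $1-e^{-y}\ge0.6y$ on $[0,1]$, this multiplies $\Phi$ by at most $1-\delta/(5L)$.

While a customer is active, $e^{-R}<\Phi\le n$. The process thus stops within $1+10LR/\delta$ steps. As $\delta\le L\le n^2\delta$, this number is polynomial and the total weight is at most $11LR$. Dividing the weights by $R$ gives the cover. □

**Forming chains**

From here through Lemma 4, let $S$ and $\xi$ be as in Property 5, and suppose that $S$ meets at most $J$ rings. For the paths of Property 5(ii), let $s(v)$ be the weight that starts at $v$, and let $f(u,v)$ be the weight that goes directly from $u$ to $v$. Then

$$
\sum_vs(v)\le X,\qquad\sum_{u,v}f(u,v)\rho(u,v)\le X. \tag{5}
$$

With both sums restricted to the ring of $v$, define

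$$
\alpha_v=1-\sum_u f(u,v)/\sigma_v,\qquad\beta_v=1-\sum_u f(v,u)/\sigma_v .
$$

Thus $\sigma_v\alpha_v$ is the weight that starts or enters the ring at $v$, and $\sigma_v\beta_v$ is the weight that stops or leaves the ring at $v$. In each ring, the values $\sigma_v\alpha_v$ sum to at most $X$.

**Lemma 2.** *We can efficiently sample a partition of the anchors into increasing sequences, called* chains, *each inside one ring, with the following properties. Let $A_v$ and $B_v$ indicate that $v$ is the first and the last node of its chain, respectively.*

*(i) Anchors $u,v$ of one ring are consecutive in a chain with probability $f(u,v)/\sigma_u$. Hence $\mathbb EA_v=\alpha_v$ and $\mathbb EB_v=\beta_v$.*

*(ii) For nonnegative functions on $\{0,1\}$, with each $g_v$ nondecreasing and each $\bar g_v$ nonincreasing,*

$$
\mathbb E\prod_vg_v(A_v)\bar g_v(B_v)\le\prod_v\mathbb Eg_v(A_v)\,\mathbb E\bar g_v(B_v).
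$$

**Proof.** Within the rings, the values $f(u,v)/\sigma_u$ form a fractional matching between outgoing and incoming copies of the anchors. The unused capacities of these copies are $\beta_u$ and $\alpha_v$.

While there are fractional edges, choose a cycle of them or, if there is no cycle, a maximal path. Add $\varepsilon$ and $-\varepsilon$ to its edges alternately. Here $\varepsilon$ has mean zero and takes one of the two extreme values that keep all edges in $[0,1]$. Each end of a maximal path has only one nonzero edge, so we still have a fractional matching. Each step makes another edge integral and preserves expectations. The final matching consists of increasing arcs, so it defines chains. This proves (i).

For (ii), extend the functions affinely to $[0,1]$, and evaluate their product at the current unused capacities. A cycle step leaves it unchanged. A path step changes two capacities. They change in opposite directions if they are on the same side of the bipartite graph, and in the same direction otherwise. In both cases, one factor is nondecreasing in $\varepsilon$ and the other is nonincreasing. The product is thus concave in $\varepsilon$, and its expectation cannot increase. □

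**The diversion policy**

A *token* denotes a summoned vehicle together with the vehicles that replace it during transfers and moves. It disappears when a move ends without a vehicle, or when it is retired. Tokens are run one at a time. All chains are initially *open*. A token at an anchor $u$ follows one of two rules.

- **Rule 1.** Suppose $u$ is the first node of an open chain, with last node $b$. The token makes successive moves along the chain. If it reaches $b$, the chain is *closed* with probability $\pi_b/\sigma_b$. Independently of that choice, the token then selects an anchor $v$ in a later ring with probability $f(b,v)/(\sigma_b\beta_b)$ and makes a move to $v$. With the remaining probability, it is retired.
- **Rule 2.** Otherwise, the token selects $v$ with probability $f(u,v)/\sigma_u$ and makes a move to $v$. With the remaining probability, it is retired.

The first token to reach an anchor $w$ also makes a round trip through $T_w$ by transfers, using each tree edge twice. It then continues from $w$.

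> **Algorithm 1** Visiting policy for $S$
>
> 1. Sample the chains by Lemma 2, and set $C=10\ln(2J)$.
> 2. For each anchor $u$, draw an independent Poisson number with mean $Cs(u)/\pi_u$. Summon that many tokens to $u$, running each until it disappears.
> 3. Consider the chains in the $\prec$-order of their first nodes. While the current chain is open, summon a token to its first node and run it until it disappears.

A token that enters a chain at $a$ closes it with probability $\pi_a/\sigma_a>1/2$. A closed chain has been traversed completely. Hence Algorithm 1 terminates almost surely and visits all of $S$.

For the analysis, consider the walk that steps from $u$ to $v$ with probability $f(u,v)/\sigma_u$ and stops otherwise. Let $H(u,w)$ be the probability that it visits $w$ when started at $u$, with $H(w,w)=1$. Let $H^+(u,w)$ be the probability of a subsequent visit to $w$, given that the walk stops or leaves the ring at $u$. We set $H^+(u,w)=0$ if $\beta_u=0$.

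If we start mass $s(u)$ at each $u$, then mass $f(u,v)$ crosses each arc. Consequently,

$$
\sum_us(u)H(u,w)=\sigma_w. \tag{6}
$$

The walk enters and leaves each ring at most once. For a ring $I$ before that of $w$, counting the mass that meets both $I$ and $w$ gives

$$
\sum_{u\in I}\sigma_u\alpha_uH(u,w)=\sum_{u\in I}\sigma_u\beta_uH^+(u,w)\le\sigma_w. \tag{7}
$$

For the ring of $w$ itself, the first sum equals $\sigma_w$ and the second equals $0$.

The next lemma is the central estimate. It shows that Step 3 is rarely needed, despite all diversions in earlier rings.

**Lemma 3.** *Let $E_w$ be the event that $w$ is the first node of a chain that is still open when Step 3 reaches it. Then $\Pr(E_w)\le\alpha_w/J$.*

**Proof.** Put $\theta=1/10$, and define

$$
\lambda_u=\frac{\theta\sigma_uH(u,w)}{\sigma_w},\qquad
\mu_u=\frac{\theta\sigma_uH^+(u,w)}{\sigma_w},\qquad
k_u=\frac{\pi_u}{\sigma_u}\lambda_u .
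$$

These numbers vanish for $u\succ w$. Otherwise they are at most $\theta\sigma_u/\sigma_w\le\theta$. For a chain from $a$ to $b$, write $\lambda=\lambda_a$, $\mu=\mu_b$ and $t=\pi_b/\sigma_b$, and give the chain the factor

$$
M=\frac{1-t\mu}{1-t\mu+\mu-\lambda}>0 .
$$

Condition on the chains, with $A_w=1$, and on the Poisson numbers. Regard the tokens of Step 2 that have not yet been summoned as waiting at their starting anchors. Between applications of the rules, define

$$
Y=\mathbf 1[\text{the chain of }w\text{ is open}]\ \prod_{\text{tokens}}\bigl(1-k_{\text{position}}\bigr)\prod_{\substack{\text{open chains with}\\ \text{first node}\ \prec\,w}}M .
$$

We verify that $Y$ is a supermartingale. A summons in Step 3 cannot increase it, and a token at $u\succ w$ cannot change it. Once the chain of $w$ is closed, $Y$ stays zero. Three cases remain.

*Case 1: Rule 2 at $u\prec w$.* The token arrives at $v$ with probability $(f(u,v)/\sigma_u)(\pi_u/\pi_v)$. Since $H(u,w)=\sum_vf(u,v)H(v,w)/\sigma_u$, its expected factor afterward is $1-k_u$.

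*Case 2: Rule 1 at $w$.* The chain stays open with probability $1-\pi_w/\sigma_w\le1-k_w$, and the factor of the token becomes $1$.

*Case 3: Rule 1 at $a\prec w$.* Put $r=\pi_a/\sigma_a$. The token and the chain contribute $(1-r\lambda)M$ before the step. The token reaches $b$ with probability $r/t$. In that event, the chain closes with probability $t$ and, independently, the token has expected factor $1-t\mu$ after leaving $b$. The expected change in their contribution is

$$
\Bigl(1-\frac rt\Bigr)M+\frac rt(1-t\mu)\bigl((1-t)M+t\bigr)-(1-r\lambda)M
=r\bigl[1-t\mu-M(1-t\mu+\mu-\lambda)\bigr]=0 .
$$

When Step 3 reaches the chain of $w$, no token remains and all earlier chains are closed. At that time $Y=\mathbf 1[E_w]$. By optional stopping for nonnegative supermartingales, the conditional probability of $E_w$ is at most the initial value of $Y$.

We now remove the conditioning. By (6), the initial product over tokens has mean

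$$
\exp\Bigl(-\sum_uCs(u)k_u/\pi_u\Bigr)=e^{-C\theta},
$$

and it is independent of the chains.

For a chain factor, put $y=(\mu-\lambda)/(1-t\mu)$. Then $|y|\le1/9$, and

$$
\ln M=-\ln(1+y)\le-y+y^2\le(\lambda+3\lambda^2)-(\mu-3\mu^2).
$$

A chain whose last node has $\mu_b>0$ lies in a ring before that of $w$, so it occurs in $Y$. Thus

$$
\Pr(E_w)\le e^{-C\theta}\ \mathbb E\Bigl[A_w\prod_{u\prec w}e^{A_u(\lambda_u+3\lambda_u^2)}\,e^{-B_u(\mu_u-3\mu_u^2)}\Bigr].
$$

Each factor is nondecreasing in an indicator $A_u$ or nonincreasing in an indicator $B_u$, so Lemma 2(ii) applies. For $\lambda,\mu\in[0,\theta]$, we have $e^{\lambda+3\lambda^2}-1\le\lambda+5\lambda^2$ and $1-e^{-(\mu-3\mu^2)}\ge\mu-5\mu^2$. Hence

$$
\Pr(E_w)\le\alpha_w\exp\Bigl(-C\theta+\sum_{u\prec w}(\alpha_u\lambda_u-\beta_u\mu_u)+5\sum_{u\prec w}(\alpha_u\lambda_u^2+\beta_u\mu_u^2)\Bigr).
$$

By (7), every earlier ring contributes exactly zero to the first sum, and the ring of $w$ contributes at most $\theta$. Again by (7), ring $i$ contributes at most $2\theta^2\,2^i/\sigma_w$ to the second sum. These bounds form a geometric series with sum at most $4\theta^2$. We conclude that

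$$
\Pr(E_w)\le\alpha_we^{-C\theta+\theta+20\theta^2}=\alpha_w\,\frac{e^{0.3}}{2J}\le\frac{\alpha_w}{J}.\qquad\square
$$

**Lemma 4.** *The expected cost of Algorithm 1 is at most $(20C+44)|\xi|=O(\log 2J)\,|\xi|$.*

**Proof.** Assign the *value* $\pi_u$ to a token at $u$. A summons costs, in expectation, the value that it creates. A move from $u$ to $v$ preserves expected value and costs at most $4\rho(u,v)$ per unit of value sent.

The number of tokens that enter a chain starting at $a$ is geometric with mean $\sigma_a/\pi_a$. Expected value $\sigma_a$ therefore enters the chain, crosses each of its arcs, and reaches its last node. By Lemma 2(i), Rule 1 takes expected value $\sigma_v\alpha_v$ at $v$. It sends expected value exactly $f(u,v)$ over every arc, whether within a ring or between rings.

Let $\tau_v$ be the expected value summoned to $v$ in Step 3. By Lemma 3,

$$
\tau_v=\sigma_v\Pr(E_v)\le\sigma_v\alpha_v/J .
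$$

Let $F(v)$ be the expected value to which Rule 2 is applied at $v$. Counting the value to which a rule is applied at $v$ gives

$$
F(v)+\sigma_v\alpha_v=Cs(v)+\tau_v+\sum_uF(u)\frac{f(u,v)}{\sigma_u}+\sum_{u\text{ in an earlier ring}}f(u,v).
$$

The last sum equals $\sigma_v\alpha_v-s(v)$. Solving this triangular system and using (6) and (7), we obtain

$$
F(v)=\sum_u\bigl((C-1)s(u)+\tau_u\bigr)H(u,v)\le(C-1)\sigma_v+\sigma_v=C\sigma_v .
$$

The two rules together thus send at most $(C+1)f(u,v)$ over each arc. By (5), the moves cost at most $4(C+1)X$. The summons cost at most $CX$ in Step 2 and $\sum_v\tau_v\le X$ in Step 3. By Properties 3(i) and 5(i), the round trips cost at most $24|\xi|$. The claim follows from $X\le4|\xi|$. □

**Proof of Theorem 1.** Property 1 gives $Z\le\mathrm{OPT}$. Running Algorithm 1 separately on the even and the odd rings removes the parity assumption at a factor of $2$.

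(a) By Property 4 and Lemma 1, we can compute a cover of $S_0$ with weight $O(Z)$. The set $S_0$ meets at most $\log n+2$ rings. By Lemma 4, it can be visited at expected cost $O(\log\log4n)\cdot Z$.

Summon one vehicle to each remaining customer. This costs at most $\pi_{\max}$ in total. Every cover of all customers weighs at least $\pi_{\max}$, so $\pi_{\max}\le30Z$. Property 2, with $z$ tending to $Z$, completes the proof.

(b) Take the cover from Property 4. Group the rings into bands of $J=\lceil\log(e/\phi)\rceil$ consecutive rings. Each path meets at most two bands. The restrictions of the cover to the bands therefore have total weight at most $60z$. Apply Lemma 4 in each band, and then apply Property 2. □

## 6. Worst-Case Results

Both lower bounds use one family of networks. Take a complete $m$-ary tree with levels $0,\dots,k$, where $m\ge2$ and the $N=m^k$ leaves form level $0$. Every tree node is a customer with unit demand, so $N\le n\le2N$. Let $Q=k+1$.

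The depot is joined to each leaf by an edge with cost $1$ and survival probability $1$. Each tree edge has cost $1/k$ and survival probability $1/m$. Every trip costs at least $1$.

Consider the plan that sends one vehicle through each leaf to the root and back, carrying one unit for each node on its way. A node at level $j$ lies on $m^j$ routes, and each of them reaches it with probability $m^{-j}$. This is a (VRPMD–1) plan without oversupply, with $N$ vehicles and cost $4N$.

The bounds below also hold on a complete graph with metric costs, as in [1]. Give each missing edge the cost and survival probability of a cheapest path between its ends. A policy can follow that path instead at no greater cost.

### 6.1. Arbitrary Policies

**Proof of Theorem 2.** Take $m=k=4^\tau$ for an integer $\tau\ge1$. Let $T$ be the number of trips of a feasible policy. We may assume $\mathbb ET<\infty$.

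For each non-leaf node $v$, draw in advance an independent sequence of coins with success probability $1/m$. These coins decide the successive attempts to climb into $v$ from any of its children. All other attempts use fresh coins. This does not change the distribution of the process.

Call $v$ *hard* if its first $\tau m$ coins fail. These events are independent, and each has probability $(1-1/m)^{\tau m}\ge4^{-\tau}=1/k$. Let $G_v$ be the event that $v$ is hard and has no hard proper ancestor. Each leaf has a hard ancestor with probability at least $1-(1-1/k)^k\ge1/2$. Writing $j(v)$ for the level of $v$, we get

$$
\sum_vm^{j(v)}\Pr(G_v)\ge N/2. \tag{8}
$$

Let $T_v$ count the trips that start at a leaf below $v$. Let $R_v$ be the event that $v$ is first reached from its parent. If $G_v$ occurs and $R_v$ does not, then at least $\tau m$ of these trips reach a child of $v$.

To do so, a trip must survive its first $j(v)-1$ tree steps. These steps do not use the coins of $v$ or of its ancestors, which determine $G_v$. Conditioning on those coins gives

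$$
m^{-(j(v)-1)}\,\mathbb E[T_v\mathbf 1_{G_v}]\ge\tau m\,\bigl(\Pr(G_v)-\Pr(R_v)\bigr). \tag{9}
$$

A trip can descend into level $j$ only at its $s$-th tree step for some $s\ge j+2$. Its expected number of such arrivals is at most $\sum_{s\ge j+2}m^{-s}\le2m^{-j-2}$. Summing over trips and over the levels $1,\dots,k$ gives

$$
\sum_vm^{j(v)}\Pr(R_v)\le 2km^{-2}\,\mathbb ET=(2/k)\,\mathbb ET. \tag{10}
$$

The nodes for which $G_v$ occurs have disjoint subtrees, so $T\ge\sum_vT_v\mathbf 1_{G_v}$. By (8)–(10),

$$
\mathbb ET\ge\tau\bigl(N/2-(2/k)\,\mathbb ET\bigr).
$$

Since $2\tau\le k$, it follows that $\mathbb ET\ge\tau N/4$. Hence OPT is at least $\tau/16$ times the cost of the plan. Finally, $n=\Theta(k^k)$ gives $\tau=\Theta(\log\log n)$. □

The outbound routes of this plan are completed with probability $\phi=1/N$. The dependence on $\phi$ in Theorem 1(b) is therefore also of the best possible order.

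### 6.2. Fixed-Sequence Policies

**Proof of Theorem 3.** Take $m=2$. Consider the moment at which the first listed stop at a customer $v$ of level $j\ge1$ becomes the next stop. The vehicle on the road, if there is one, is not at $v$. It reaches $v$ on its current trip with probability at most $1/2$. Each new trip reaches $v$ with probability at most $2^{-j}$. This stop therefore needs at least $2^{j-1}$ new trips in expectation.

Level $j$ has $N2^{-j}$ customers, so the expected cost is at least $kN/2$. This is $k/8=\Omega(\log n)$ times the cost of the plan. The comparison with OPT follows from Theorem 1(a). □

## 7. Conclusions and Future Research Directions

On symmetric networks with independent disruptions and unlimited replacement vehicles, real-time rerouting turns delivery in expectation, without oversupply, into guaranteed delivery. The worst-case cost factor is $\Theta(\log\log n)$, and an efficient policy attains it. Fixed sequences with replacements can need a factor $\Omega(\log n)$, so the freedom to divert surviving vehicles is essential. The constants in our analysis are large and have not been optimized.

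Theorem 2 is not a hardness result. It shows that a constant-factor approximation of OPT, if one exists, cannot be proved by comparison with (VRPMD–E) alone. Finding a stronger tractable lower bound is a natural next step. Asymmetric networks are another, since the round trips through the trees of Property 5 rely on symmetry. Limited replacement fleets and roads that remain blocked after a loss also lie outside the present analysis.
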